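# When Depth Hurts: The Exact Error of Deep Matrix Factorization for Random Positive Semidefinite Matrices with a Small Missing Fraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth helps deep matrix factorization (DMF) on exactly low-rank data, yet Li, Sun, Wang and Wang observed that deeper factorizations complete a natural image worse. We prove that depth can hurt in a solvable model. The target is positive semidefinite with Haar eigenvectors, and the factors follow gradient flow from $\alpha I$. The missing set is any symmetric off-diagonal pattern that occupies a vanishing fraction of each row. For every depth $L$ and training time, we compute the high-dimensional test error from one scalar Volterra equation, which does not depend on the pattern.

We then let $\alpha\to0$. If the spectrum stays away from zero and has a bounded limiting density, the final error is $\alpha^{-\Theta(1)}$ times that of zero filling for $L=2$, and $\exp(\Theta(\alpha^{2-L}))$ times that of zero filling for $L\ge3$. If instead the spectral distribution function is $m^\gamma$ and the stopping tolerance is sent to zero last, the error vanishes for $\gamma<1/2$ and diverges for $\gamma\ge1/2$. For all these spectra, a regularizer learned from the observed matrix does at least as well as optimally tuned DMF, up to an arbitrarily small error.

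## 1 Introduction

Matrices met in imaging are rarely of low rank. They have a few large singular values and many small ones. DMF writes the unknown matrix as a product of $L$ factors and relies on training to favor low rank. The work on adaptive and implicit regularization [1] starts from an experiment on this mismatch. Extra layers improve the completion of a rank-five matrix, but they degrade the completion of an image [1, Figure 1(a,b)]. The authors attribute the reversal to the small singular values and respond with a learned regularizer.

This paper determines what the small eigenvalues do to DMF. We study random positive semidefinite targets, the initialization $\alpha I$, and patterns with a small missing fraction in every row. The dimension tends to infinity before $\alpha$ tends to zero.

Theorem 1 gives the test error at every depth, initialization scale and time. Theorem 2 identifies an explicit function of the spectrum whose sign decides whether errors on the missing entries are damped or amplified. Theorem 3 shows that amplification always occurs when the spectrum has a bounded density and stays away from zero. Each added layer then makes the final error larger than any power of the previous one. Theorem 4 compares DMF with an adaptive regularizer.

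Section 2 reviews earlier work, and Section 3 sets up the model. Section 4 states the results. Section 5 applies them to nearly low-rank and power-law spectra. The longer proofs are in the appendices.

## 2 Preliminary

### 2.1 Related works

#### 2.1.1 Implicit regularization of deep matrix factorization

Positive semidefinite targets and identity initialization form the setting in which implicit regularization of factorizations was first analyzed [2, 4]. For commuting measurements, those works identify the limit as a minimizer of the nuclear norm. Here the diagonal is observed, so all positive semidefinite completions have the same nuclear norm.

When every entry is observed, the dynamics splits into scalar equations and eigenvalues are learned in decreasing order [5, 6]. This picture is stable under perturbations of the target [7], and it extends to greedy rank growth under further assumptions [8]. With missing entries, recovery of exactly low-rank matrices is known at depth two [9]. The limit is known at every depth for block-diagonal observations with a common value [10]. Razin and Cohen [11] constructed completion problems on which all norms diverge. None of these results computes the test error on a typical full-rank target. In scalar regression, deep linear networks can overfit benignly when shallow ones do [12].

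#### 2.1.2 Exact error formulas

The closest work is that of Martin, Biroli and Bach [13]. They derive matrix-valued mean-field equations for depth two and Gaussian measurements by non-rigorous methods, and they study the linear response of the fully observed depth-two flow. Their equations allow any sampling ratio. Ours require a small missing fraction, but they are proved, are scalar, and cover entry sampling at every depth.

For linear models, Volterra equations describe stochastic gradient descent [14]. Generalized cross-validation [15] can fail along a gradient descent path [16], and it can be repaired by weighting past residuals [17]. Our equation is an analogue for a nonlinear matrix flow. We also use the familiar device of filling the missing entries with the current estimate [18].

### 2.2 Does depth help when the rank is not low?

Two answers are plausible. Small eigenvalues might act as mild noise and produce an error of their own size. Alternatively, the preference for low rank might distort the missing entries in order to remove those eigenvalues. We will see that both occur, at different stages of training. For small initialization, the error in the first stage does not depend on depth. In the second it depends strongly on depth.

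### 2.3 Notations

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Scalar functions act on symmetric matrices through their eigenvalues. The divided difference is $f[m,m']=(f(m)-f(m'))/(m-m')$, with $f[m,m]=f'(m)$. Unless a differential is displayed, $\iint$ denotes integration against $\mu(dm)\mu(dm')$. The positive constants $c,C$ may change from line to line.

## 3 A Solvable Model of Deep Matrix Factorization

### 3.1 Data and missing patterns

**Assumption 1.** The target is $M=U\Lambda U^\top$, where $U$ is Haar distributed on $O(n)$. The matrix $\Lambda$ is deterministic and diagonal, with entries in $[0,1]$ and empirical law $\mu_n$. The missing set $S\subset\{1,\dots,n\}^2$ is deterministic, nonempty and symmetric. It avoids the diagonal and has at most $d$ elements in each row.

Put $\varepsilon=(d+\log n)/n$. By the *high-dimensional limit* we mean
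$$n\to\infty,\qquad \varepsilon\to0,\qquad |S|\to\infty,\qquad \mu_n\to\mu\ \text{weakly}.$$
Patches, strokes and scattered entries are all allowed, and $|S|$ may be any $o(n^2)$.

Let $\mathcal P$ keep the entries in $S$ and set the others to zero, and let $\mathcal Q=\mathrm{Id}-\mathcal P$. We measure the test error by
$$\operatorname{Err}(X)=\frac n{|S|}\|\mathcal P(X-M)\|_F^2 .$$
With this normalization, zero filling has limiting error $\operatorname{Var}_\mu(m)$.

For $L\ge2$ and $0<\alpha<1$, DMF is the flow
$$\dot W_l=-\frac{\partial}{\partial W_l}\,\frac12\|\mathcal Q(X-M)\|_F^2,\qquad X=W_L\cdots W_1,\qquad W_l(0)=\alpha I_n. \tag{1}$$

### 3.2 Missing entries as feedback

Let $E(t)=\mathcal P(X(t)-M)$. Since $\mathcal Q(M-X)=M+E-X$, equation (1) is the fully observed flow with the moving target $M+E(t)$.

For any symmetric moving target, uniqueness preserves the relations $W_l^\top=W_{L+1-l}$, so $X$ is symmetric. The factors also remain balanced. While $X$ is positive definite, the end-to-end equation of [3, Theorem 1], whose derivation allows a moving target, reads
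$$\dot X=\mathcal K(X)(M+E-X),\qquad \mathcal K(X)G=\sum_{j=0}^{L-1}X^{2j/L}\,G\,X^{2(L-1-j)/L}. \tag{2}$$
In an eigenbasis of $X$, the operator $\mathcal K(X)$ multiplies each entry by
$$\kappa(u,v)=\sum_{j=0}^{L-1}u^{2j/L}v^{2(L-1-j)/L},$$
evaluated at the two corresponding eigenvalues.

If $E=0$, then $W_l=w(t,M)$ for all $l$, where
$$\dot w=w^{L-1}(m-w^L),\qquad w(0,m)=\alpha .$$
Set $x=w^L$ and $r=m-x$. Then $0<w\le1$, $|r|\le1$ and $\dot x=\kappa(x,x)r$.

Now linearize (2) at this solution, with $E$ treated as a prescribed symmetric input. Work in an eigenbasis of $M$ and consider an entry with eigenvalues $m,m'$. Write $x',r'$ for the values of $x,r$ at $m'$. Derivatives of matrix powers are divided differences, so this entry $y$ of the perturbation of $X$ satisfies
$$\dot y=k\,E_{m,m'}-hy, \tag{3}$$
where
$$k=\kappa(x,x'),\qquad h=k-r\,\frac{\kappa(x,x)-k}{x-x'}-r'\,\frac{\kappa(x',x')-k}{x'-x}.$$
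These quotients extend smoothly to $x=x'$.

### 3.3 A Volterra equation for the test error

Average the response in (3) over pairs of eigenvalues:
$$\rho(t,s)=\iint k(s)\exp\Big(-\int_s^t h(v)\,dv\Big)\ \ge0 .$$
Define $e$ and $\mathcal E$ by
$$e(t,m)=-r(t,m)+\int_0^t\rho(t,s)\,e(s,m)\,ds,\qquad \mathcal E(t)=\operatorname{Var}_\mu e(t,\cdot). \tag{4}$$
We write $\rho_n,e_n$ when $\mu$ is replaced by $\mu_n$.

Substitution shows that $\eta(t)=x(t,\cdot)[m,m']$ solves $\dot\eta=k-h\eta$ with $\eta(0)=0$. Hence
$$\int_0^t k(s)e^{-\int_s^t h}\,ds=\eta(t),\qquad \int_0^t\rho(t,s)\,ds=\iint\eta(t). \tag{5}$$

## 4 Theoretical Analysis of DMF

### 4.1 The limiting error does not depend on the missing pattern

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) There is a constant $C=C(L)$ with the following property. If $T\ge1$ and $e^{CT}\sqrt\varepsilon\le1$, there is an event $\mathcal G$ of probability at least $1-1/n$ such that*
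$$\mathbb E\Big[\mathbf 1_{\mathcal G}\big\|\mathcal P\big(X(t)-M-e_n(t,M)\big)\big\|_F\Big]\le e^{CT}\sqrt{\varepsilon|S|/n},\qquad 0\le t\le T. \tag{6}$$
*For fixed $L,\alpha,t$, the high-dimensional limit satisfies, in probability,*
$$\operatorname{Err}(X(t))\to\mathcal E(t),\qquad \frac1n\|\mathcal Q(X(t)-M)\|_F^2\to\int r(t,m)^2\,d\mu .$$

*(b) Suppose also that $M\succeq aI$ for a fixed $a>0$. Then $\mathcal E(\infty)=\lim_{t\to\infty}\mathcal E(t)$ exists. With probability tending to one in the high-dimensional limit, $X(t)$ converges to a matrix $X(\infty)$ that fits every observed entry. Moreover, $\operatorname{Err}(X(\infty))\to\mathcal E(\infty)$ in probability.*

*Proof.* See Appendix B. ∎

The theorem holds along every admissible sequence of patterns. Its formulas therefore hold to any prescribed accuracy at a sufficiently small fixed missing fraction per row. How small this fraction must be depends on the other parameters, including $\alpha$.

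### 4.2 Small initialization has a stable and an unstable phase

**Assumption 2.** The restriction of $\mu$ to $(0,1]$ has a density that is bounded on $[c,1]$ for every $c>0$. An atom at zero is allowed.

The relevant time scale is
$$T_\alpha=\int_\alpha^1v^{1-L}\,dv=\begin{cases}\log(1/\alpha),&L=2,\\[2pt] (\alpha^{2-L}-1)/(L-2),&L\ge3.\end{cases}$$
For small $\alpha$, the eigenvalues learned by time $T_\alpha/\theta$ are those above $\theta$. With $F(\theta)=\mu([0,\theta))$, define
$$D(\theta)=F(\theta)^2-2\iint_{m'<\theta<m}\frac{m'}{m-m'} \tag{7}$$
and
$$\rho_\theta(u)=\iint_{m,m'>\theta}\kappa(m,m')e^{-\kappa(m,m')u}+2\iint_{m'<\theta<m}m^{2-2/L}e^{-m^{1-2/L}(m-m')u}.$$
Direct integration gives $\int_0^\infty\rho_\theta(u)\,du=1-D(\theta)$.

If $D(\theta)<0$, let $\lambda(\theta)$ be the unique positive root of
$$\int_0^\infty e^{-\lambda u}\rho_\theta(u)\,du=1 .$$
Otherwise put $\lambda(\theta)=0$. Finally, let
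$$\mathcal I(\theta)=\int_\theta^\infty\lambda(z)\,z^{-2}\,dz .$$
The function $D$ does not depend on $L$, whereas $\lambda$ and $\mathcal I$ do.

**Theorem 2.** *Suppose Assumption 2 holds. Let $\alpha\to0$ and $t_\alpha/T_\alpha\to1/\theta$, where $0<\theta\le1$. Then the training error $\int r(t_\alpha,m)^2d\mu$ tends to $\int_{m<\theta}m^2d\mu$.*

*(a) If $D>0$ on $[\theta,1]$, then*
$$\mathcal E(t_\alpha)\to\frac{\operatorname{Var}_\mu(m\mathbf 1_{m<\theta})}{D(\theta)^2}. \tag{8}$$

*(b) If $\operatorname{supp}\mu=[a,b]$ and $a<\theta<b$, then $T_\alpha^{-1}\log\mathcal E(t_\alpha)\to2\mathcal I(\theta)$. This limit is positive if and only if $D$ is negative somewhere above $\theta$.*

*Proof.* See Appendix C. ∎

Part (a) gives the curve of test error against training error, the kind of curve plotted in [1, Figure 1]. It has the form of generalized cross-validation, with $1-D$ the normalized divergence of eigenvalue truncation (compare [19]).

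The negative term in (7) can be read as eigenvalue repulsion. Changing the missing entries pushes the unlearned eigenvalues down, which lowers the training loss. When $D<0$, this gain outweighs the restoring force.

### 4.3 Depth amplifies overfitting

**Theorem 3.** *Suppose that $\mu$ has a bounded density and $a=\min\operatorname{supp}\mu>0$. For every $L\ge2$,*
$$0<\liminf_{\alpha\to0}\frac{\log\mathcal E(\infty)}{T_\alpha}\le\limsup_{\alpha\to0}\frac{\log\mathcal E(\infty)}{T_\alpha}\le2\mathcal I(a)<\infty .$$
*If $\operatorname{supp}\mu$ is an interval, then*
$$\mathcal E(\infty)=\begin{cases}\alpha^{-2\mathcal I(a)+o(1)},&L=2,\\[4pt] \exp\Big(\dfrac{2\mathcal I(a)+o(1)}{L-2}\,\alpha^{2-L}\Big),&L\ge3.\end{cases}$$

*Proof.* See Appendix C. ∎

Thus, for small $\alpha$, the final error at depth $L+1$ exceeds any fixed power of the final error at depth $L$. This remains true if depths are compared at the same initial product $\omega=\alpha^L$. Indeed, $T_\alpha$ is then of order $\log(1/\omega)$ for $L=2$ and of order $\omega^{-(1-2/L)}$ for $L\ge3$.

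Depth separates the learning times of different eigenvalues, which is the source of the low-rank bias. It also lengthens the time spent in the unstable phase.

### 4.4 An adaptive regularizer is at least as good as tuned DMF

Put $\beta_\mu(\psi)=\iint\psi[m,m']$. For $q\ge1$, define
$$V_q=\min\{\operatorname{Var}_\mu\psi:\ \psi\text{ a polynomial},\ \deg\psi\le q,\ \psi(0)=0,\ \beta_\mu(\psi)=1\}.$$
These numbers decrease to a limit $V_\infty$. Its reciprocal is Voiculescu's free Fisher information. If $\mu$ has a density $f$, then $1/V_\infty=\frac{4\pi^2}3\int f^3$, possibly infinite [20, Chapter 8]. The same functional appears in rotationally invariant denoising [21].

Let $M_0=\mathcal QM$ be the zero-filled matrix. Let $\hat\psi$ solve the problem defining $V_q$ with $\mu$ replaced by the spectral law of $M_0$. This is a spectral form of score matching [22]. Define
$$\hat X_q=\arg\min\big\{\|X+\hat\psi(M_0)\|_F^2:\ \mathcal QX=M_0\big\}.$$

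**Theorem 4.** *Suppose Assumption 1 holds and $\mu$ has infinite support. For each fixed $q$, $\operatorname{Err}(\hat X_q)\to V_q$ in probability in the high-dimensional limit. Moreover, $\mathcal E(t)\ge V_\infty$ for all $L$, $\alpha$ and $t$.*

*Proof.* By Lemma 1 of Appendix A, $\|\mathcal PM\|\to0$ in probability. Hence the spectral moments of $M_0$ converge to those of $\mu$. The variance is positive definite on polynomials vanishing at zero, so $\hat\psi$ converges to the minimizer $\psi$ for $\mu$.

Expand each power of $M_0=M-\mathcal PM$ to first order. The remainder has Frobenius norm $O(\|\mathcal PM\|\,\|\mathcal PM\|_F)$. Applying Lemma 2 to the first-order terms gives
$$\mathcal P\hat\psi(M_0)=\mathcal P\psi(M)-\beta_\mu(\psi)\,\mathcal PM+o_{\mathbb P}\big(\sqrt{|S|/n}\big)$$
in Frobenius norm. Since $\mathcal P\hat X_q=-\mathcal P\hat\psi(M_0)$ and $\beta_\mu(\psi)=1$, the error matrix is $-\mathcal P\psi(M)$ to the same accuracy. The first claim follows from (9) in Appendix A.

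For the second claim, apply $\beta_\mu$ to (4). By (5), the function $z(t)=1+\beta_\mu(e(t,\cdot))$ solves $z(t)=\int_0^t\rho(t,s)z(s)\,ds$, so $z=0$. Therefore $-e(t,\cdot)$ is a $C^1$ function with $\beta_\mu=1$. Subtracting a constant and approximating by polynomials in $C^1$ gives $\mathcal E(t)\ge V_\infty$. ∎

## 5 Examples

### 5.1 Exactly and nearly low-rank matrices

Fix $0<p\le1/3$ and consider
$$\mu=(1-p)\,\mathrm{Unif}[\delta,2\delta]+p\,\mathrm{Unif}[\delta,1].$$

For $\delta=0$, the first component is an atom and the rank is about $pn$. Since $\int_0^\theta\int_\theta^1(m-m')^{-1}dm\,dm'\le\log2$, we have $D\ge(1-p)^2-2p^2\ge2/9$. The limit (8) is $O(\theta^3)$, so the test error vanishes with the training error.

For small $\delta>0$, the same estimate gives $D(\theta)\ge2/9-O(\delta\log(1/\delta))$ for $\theta\ge3\delta$. Stopping at $T_\alpha/(3\delta)$ therefore gives error $O(\delta^2)$ as $\alpha\to0$. By Theorem 4, so does $\hat X_q$ for large $q$. In contrast, Theorem 3 shows that the error of fully trained DMF diverges as $\alpha\to0$, however small $\delta$ is.

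### 5.2 A sharp threshold for power-law spectra

**Corollary 1.** *Let $F(m)=m^\gamma$ on $[0,1]$, where $\gamma>0$. For all small $\theta$, the limit $\mathcal E_0(\theta)=\lim_{\alpha\to0}\mathcal E(T_\alpha/\theta)$ exists in $[0,\infty]$. At every depth $L\ge2$, as $\theta\to0$:*

1. *If $\gamma<1/2$, then $\mathcal E_0(\theta)\sim\dfrac{\gamma\,\theta^{2-3\gamma}}{(\gamma+2)(\pi\gamma\cot\pi\gamma)^2}\to0$.*
2. *If $\gamma=1/2$, then $\mathcal E_0(\theta)\sim\frac9{20}\theta^{-1/2}\to\infty$.*
3. *If $\gamma>1/2$, then $\mathcal E_0(\theta)=\infty$ for all small $\theta$.*

*Proof.* Rescaling (7) gives
$$\theta^{-2\gamma}D(\theta)=1-2\gamma^2\int_0^1\!\!\int_1^{1/\theta}\frac{v^\gamma u^{\gamma-1}}{u-v}\,du\,dv .$$
The right side decreases strictly as $\theta$ decreases. For $\gamma\ge1$ it tends to $-\infty$. For $\gamma<1$, expanding $(u-v)^{-1}$ in a geometric series shows that it tends to
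$$1-2\gamma^2\sum_{j\ge1}\frac1{j^2-\gamma^2}=\pi\gamma\cot\pi\gamma .$$
If $\gamma>1/2$, then $D<0$ near zero and Theorem 2(b) applies.

If $\gamma\le1/2$, then $D>0$ everywhere and (8) applies. Its numerator is asymptotic to $\gamma\theta^{\gamma+2}/(\gamma+2)$. For $\gamma=1/2$, the tail $u>1/\theta$ of the integral gives $D(\theta)\sim\frac23\theta^{3/2}$. ∎

So DMF achieves vanishing error on some spectra with no mass at zero. For $1/2\le\gamma\le2/3$, its error diverges in this limit even though $V_\infty=0$. In that range the adaptive estimator achieves arbitrarily small error from the same data.

## 6 Conclusion

For the random positive semidefinite model with a small missing fraction, the test error of DMF obeys a scalar equation with a nonnegative memory kernel. When the mass of this kernel exceeds one, errors grow exponentially in time, and depth determines how long they grow. This gives a proved mechanism for the kind of reversal reported in [1].

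The experiment in [1] uses a nonsymmetric image with 80% of its entries missing, which lies outside our assumptions. Nonsymmetric targets, random initialization and large missing fractions remain open. So does the limit $\alpha\to0$ at fixed dimension, where the growth must saturate.

## Appendix A. Concentration on the Orthogonal Group

The law of $M$ is unchanged if $U$ is Haar distributed on $SO(n)$, which we now assume. Lipschitz constants refer to the Frobenius norm. We use three published results.

1. For real $K$-Lipschitz $f$ on $SO(n)$, $\mathbb P(|f-\mathbb Ef|>u)\le2e^{-cnu^2/K^2}$ and $\operatorname{Var}f\le Cn^{-1}\mathbb E\|\nabla f\|_F^2$. Both follow from the logarithmic Sobolev inequality [23, Theorem 5.16].
2. Suppose $\langle Z,v\rangle$ has subgaussian norm at most $K|v|$ for every $v$, and let $G$ be standard Gaussian. For any subset $V$ of the unit ball, $\sup_V|\langle Z,v\rangle|\le CK(\mathbb E\sup_V|\langle G,v\rangle|+u)$ with probability at least $1-2e^{-u^2}$. This is Talagrand's comparison inequality [24, Section 8.6].
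3. If $G$ has independent standard Gaussian entries, then $\mathbb E\|\mathcal PG\|\le C\sqrt{d+\log n}$ [25, Theorem 3.1].

Call a matrix function $Y(M)$ *equivariant* if $Y(JMJ)=JY(M)J$ for all diagonal sign matrices $J$.

**Lemma 1.** *If $Y$ is equivariant and $K$-Lipschitz in $U$, then $\mathbb EY_{ij}=0$ for $i\ne j$, and*
$$\mathbb E\|\mathcal PY\|_F^2\le CK^2|S|/n,\qquad \mathbb P\big(\|\mathcal PY\|>CK(\sqrt\varepsilon+u/\sqrt n)\big)\le2e^{-u^2}.$$

*Proof.* Flipping coordinate $i$ preserves the law of $M$ and changes the sign of $Y_{ij}$, so the mean is zero. The first bound follows from result 1. Next,
$$\|\mathcal PY\|=\sup_{|v|=|v'|=1}\langle Y-\mathbb EY,\mathcal P(v'v^\top)\rangle .$$
By result 1, $Y-\mathbb EY$ satisfies the hypothesis of result 2 with constant $CK/\sqrt n$. Result 3 bounds the Gaussian supremum. ∎

For bounded $\psi$, the matrix $\psi(M)$ is equivariant and $2\sup|\psi|$-Lipschitz in $U$. Its traceless part is isotropic in the space of traceless symmetric matrices, which has dimension $(n-1)(n+2)/2$. Together with result 1, this gives
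$$\mathbb E\,\frac n{|S|}\|\mathcal P\psi(M)\|_F^2=\frac{n^2\operatorname{Var}_{\mu_n}\psi}{(n-1)(n+2)},\qquad \operatorname{Var}\Big(\sqrt{\tfrac n{|S|}}\,\|\mathcal P\psi(M)\|_F\Big)\le\frac{C\sup|\psi|^2}{|S|}. \tag{9}$$

The next lemma is the reason why the pattern disappears from the limit.

**Lemma 2.** *Let $|f|,|g|,|\psi|\le1$, and put $Z=\mathcal P\psi(M)$, $\bar f=\int f\,d\mu_n$ and $\bar g=\int g\,d\mu_n$. Then*
$$\mathbb E\big\|\mathcal P\big(f(M)Zg(M)\big)-\bar f\bar gZ\big\|_F^2\le C\varepsilon|S|/n .$$

*Proof.* Write
$$f(M)Zg(M)-\bar f\bar gZ=(f-\bar f)(M)\,Z\,g(M)+\bar f\,Z\,(g-\bar g)(M).$$
By transposition and rescaling, it suffices to treat $\bar f=0$.

Fix $(i,j)\in S$, and put $v=f(M)\mathbf e_i$ and $v'=g(M)\mathbf e_j$. The entry $\xi=v^\top Zv'$ has mean zero by equivariance. Differentiating its three factors gives
$$\|\nabla\xi\|_F\le C\|Z\|+C\|\mathcal P(vv'^\top)\|_F .$$
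Lemma 1 gives $\mathbb E\|Z\|^2\le C\varepsilon$.

Let $S_l$ be the set of missing positions in column $l$. Since $|v'|\le1$,
$$\|\mathcal P(vv'^\top)\|_F^2=\sum_l v_l'^2\,|v_{S_l}|^2\le\max_l|v_{S_l}|^2 .$$
We have $\mathbb Ev=\bar f\,\mathbf e_i=0$, so result 1 gives $\mathbb E|v_{S_l}|^2\le Cd/n$. Each $|v_{S_l}|$ is $2$-Lipschitz, so a union bound gives $\mathbb E\max_l|v_{S_l}|^2\le C\varepsilon$. The variance inequality now yields $\mathbb E\xi^2\le C\varepsilon/n$. Sum over $S$. ∎

## Appendix B. Proof of Theorem 1

Let $\Pi_R$ be the Frobenius projection onto $\{\|\cdot\|\le R\}$. It is $1$-Lipschitz and commutes with transposition and orthogonal conjugation. On spectral-norm balls, matrix polynomials are Lipschitz in both norms, with constants independent of $n$.

### B.1 Finite times

In this subsection, constants depend only on $L$.

**Step 1: the feedback has small spectral norm.** Write $\mathbf W=(W_l)_l$ and $\pi(\mathbf W)=W_L\cdots W_1$. Equation (1) is $\dot{\mathbf W}=\mathcal F(\mathbf W,M+E)$, where
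$$\mathcal F(\mathbf W,Y)_l=(W_L\cdots W_{l+1})^\top\,(Y-\pi(\mathbf W))\,(W_{l-1}\cdots W_1)^\top .$$
With the same initial condition, consider the truncated system
$$\frac d{dt}\tilde{\mathbf W}=\mathcal F(\Pi_2\tilde{\mathbf W},M+\Pi_2\tilde E),\qquad \tilde X=\pi(\Pi_2\tilde{\mathbf W}),\qquad \tilde E=\mathcal P(\tilde X-M).$$
Its right side is $C$-Lipschitz in $(\tilde{\mathbf W},M)$. For $t\le T$, the matrix $\tilde X(t)-M$ is therefore $e^{CT}$-Lipschitz in $U$. It is symmetric and equivariant by uniqueness, and it is $C\sqrt n$-Lipschitz in $t$.

The hypothesis implies $T\le\log n$. Apply Lemma 1 with $u=C\sqrt{\log n}$ on a time grid of spacing $1/n$. This gives an event $\mathcal G$ of probability at least $1-1/n$ on which
$$\sup_{t\le T}\|\tilde E(t)\|\le e^{CT}\sqrt\varepsilon .$$

Let $\Delta_l=\tilde W_l-w(t,M)$. On $\mathcal G$, the projections are inactive as long as $\max_l\|\Delta_l\|\le1$. Up to that time, Gronwall's inequality in each norm gives
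$$\max_l\|\Delta_l\|\le e^{CT}\sqrt\varepsilon,\qquad \max_l\|\Delta_l\|_F\le e^{CT}\int_0^T\|\tilde E\|_F\,ds. \tag{10}$$
If the constant in the theorem is large enough, the first bound is less than one. Hence, on $\mathcal G$, the truncated and true flows agree on $[0,T]$. In particular,
$$\|X(t)-x(t,M)\|+\|E(t)\|\le e^{CT}\sqrt\varepsilon . \tag{11}$$
This proves the claim about the training error.

**Step 2: linearization.** On $\mathcal G$, expand $\mathcal F$ around the fully observed solution:
$$\dot\Delta=\mathcal A(t)\Delta+\mathcal B(t)E+N,\qquad \|N\|_F\le C\big(\max_l\|\Delta_l\|+\|E\|\big)\|\Delta\|_F .$$
Let $\Psi(t,s)$ be the propagator of $\mathcal A$. Put $\mathcal R(t,s)=d\pi_t\,\Psi(t,s)\,\mathcal B(s)$, where $d\pi_t$ is the differential of $\pi$ at the fully observed solution. By (10) and (11),
$$X(t)-x(t,M)=\int_0^t\mathcal R(t,s)E(s)\,ds+N_1(t),\qquad \|N_1(t)\|_F\le e^{CT}\sqrt\varepsilon\int_0^T\|\tilde E\|_F\,ds. \tag{12}$$
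Lemma 1 gives $\mathbb E[\mathbf 1_{\mathcal G}\|N_1(t)\|_F]\le e^{CT}\sqrt{\varepsilon|S|/n}$.

Each block of $\mathcal A$, $\mathcal B$ and $d\pi_t$ is a sum of at most $C$ maps of the form $Z\mapsto f(M)Zg(M)$ or $Z\mapsto f(M)Z^\top g(M)$. Here $f,g$ are deterministic and bounded by one. Expand $\Psi$ in its series of iterated integrals. For symmetric $Z$, this gives
$$\mathcal R(t,s)Z=\int f(M)Zg(M)\,d\sigma_{t,s}(f,g),\qquad |f|,|g|\le1, \tag{13}$$
where $\sigma_{t,s}$ is a deterministic measure of total variation at most $Ce^{C(t-s)}$.

The operator $\mathcal R$ is the linear response of $X$ to the target, which was computed in (3). So for every pair of eigenvalues,
$$\int f(m)g(m')\,d\sigma_{t,s}=k(s)e^{-\int_s^th}.$$
Averaging over pairs gives $\int\bar f\bar g\,d\sigma_{t,s}=\rho_n(t,s)$. It follows that $\rho_n(t,s)\le Ce^{C(t-s)}$, and hence $|e_n|\le e^{CT}$ on $[0,T]$.

**Step 3: comparison.** Put $E^*(t)=\mathcal Pe_n(t,M)$. By (4) and (12),
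$$E(t)-E^*(t)=\int_0^t\mathcal P\mathcal R(t,s)(E-E^*)(s)\,ds+\int_0^t\big(\mathcal P\mathcal R(t,s)-\rho_n(t,s)\big)E^*(s)\,ds+\mathcal PN_1(t).$$
By (13) and Lemma 2, the middle term has expected Frobenius norm at most $e^{CT}\sqrt{\varepsilon|S|/n}$. Thus the left side $\phi(t)$ of (6) satisfies
$$\phi(t)\le C\int_0^te^{C(t-s)}\phi(s)\,ds+e^{CT}\sqrt{\varepsilon|S|/n}.$$
Gronwall's inequality proves (6).

For fixed $\alpha$, the integrand defining $\rho$ is continuous. Hence $\rho_n\to\rho$ and $e_n\to e$ uniformly on bounded time intervals. Now (6) and (9) give $\operatorname{Err}(X(t))\to\mathcal E(t)$. ∎

### B.2 Infinite time

Constants now depend on $L$ and $a$. Fix $c,c_1>0$ such that $2c\le\kappa\le c_1$ on $[a/2,2]^2$. For $X,X'$ with spectra in $[a/2,2]$, the binomial series for fractional powers gives
$$\|(\mathcal K(X)-\mathcal K(X'))G\|_\bullet\le C\|X-X'\|_\bullet\,\|G\|, \tag{14}$$
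where $\|\cdot\|_\bullet$ is either the spectral or the Frobenius norm. We also have
$$\|e^{-u\mathcal K(M)}G\|\le Ce^{-3cu/2}\|G\| . \tag{15}$$
To see this, multiply $e^{-u\kappa(m,m')}$ by a smooth cutoff that equals one on $[a,1]^2$ and is supported in $[a/2,2]^2$. The Fourier coefficients of the product have absolute sum at most a constant times its $C^2$ norm, hence at most $C(1+u)^2e^{-2cu}$. Each Fourier mode multiplies $G$ on both sides by unitary matrices, which proves (15).

**Step 1: a second truncation.** Fix a small $\delta\le a/2$ and a large $T$, to be chosen in that order. Below, $K$ denotes constants that may also depend on $T$. For $u\ge0$, solve
$$\dot Y=-c_1\mathcal QY-\big(\mathcal K(M+\Pi_\delta Y)-c_1\big)\,\Pi_{\delta e^{-cu}}\mathcal QY,\qquad Y(0)=\tilde X(T)-M .$$
The solution is symmetric and equivariant. On $\mathcal G$, it equals $X(T+u)-M$ as long as both projections have been inactive.

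The operator $\mathcal K-c_1$ has norm at most $c_1-2c$ on Frobenius space. Thus $G=\mathcal QY$ satisfies
$$\|G(u)\|_F\le e^{-2cu}\|G(0)\|_F,\qquad \|\dot Y\|_F\le C\|G\|_F. \tag{16}$$

Compare two values of $U$ at distance $\zeta$. Let $y$ and $g$ be the Frobenius distances between the corresponding matrices $Y$ and between the corresponding matrices $G$. By (14),
$$\dot g\le-2cg+Ce^{-cu}(y+\zeta),$$
and the distance between the two values of $\dot Y$ is at most $Cg+Ce^{-cu}(y+\zeta)$.

For large $C'$, the logarithmic derivative of $y+C'g+\zeta$ is therefore at most $Ce^{-cu}$. Hence $y\le K\zeta$, and then $g\le Ke^{-cu}\zeta$. So $\dot Y(u)$ is $Ke^{-cu}$-Lipschitz in $U$. Lemma 1 gives, with $p=\log n$,
$$\big(\mathbb E\|\mathcal P\dot Y(u)\|^p\big)^{1/p}\le Ke^{-cu}\sqrt\varepsilon,\qquad \mathbb E\|\mathcal P\dot Y(u)\|_F\le Ke^{-cu}\sqrt{|S|/n}. \tag{17}$$

**Step 2: the truncation is never active.** Define
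$$\chi=\sup_{u\le n}\int_0^ue^{-c(u-v)/2}\,e^{cv}\|\mathcal P\dot Y(v)\|\,dv .$$
Hölder's inequality and (17) give $\mathbb E\chi\le Kn^{1/p}\sqrt\varepsilon\to0$.

While the projections are inactive,
$$\dot G=-\mathcal K(M)G-\big(\mathcal K(M+Y)-\mathcal K(M)\big)G-\mathcal P\dot Y .$$
For $u\le n$, variation of constants with (14) and (15) yields
$$e^{cu}\|G(u)\|\le C\|G(0)\|+C\delta\sup_{v\le u}e^{cv}\|G(v)\|+C\chi .$$
Choose $\delta$ so that the middle term can be absorbed. Since $\|\dot Y\|\le C\|G\|$, we obtain
$$e^{cu}\|G(u)\|+\|Y(u)\|\le C\big(\|Y(0)\|+\|G(0)\|+\chi\big).$$

By (11), the right side is at most $C\sup_{m\in[a,1]}|r(T,m)|+o_{\mathbb P}(1)$. This supremum tends to zero as $T\to\infty$. For large fixed $T$, the right side is therefore below $\delta/2$ with probability tending to one, and the projections stay inactive on $[0,n]$. For large $n$, (16) keeps them inactive afterwards. It also shows that $Y$ converges and $G\to0$.

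**Step 3: exchange of limits.** By (17),
$$\mathbb E\|\mathcal P(Y(\infty)-Y(u))\|_F\le Ke^{-cu}\sqrt{|S|/n}.$$
Thus $\operatorname{Err}(X(\infty))^{1/2}-\operatorname{Err}(X(T+u))^{1/2}$ tends to zero in probability when first $n\to\infty$ and then $u\to\infty$. By part (a), $\mathcal E(t)^{1/2}$ is Cauchy as $t\to\infty$, and $\operatorname{Err}(X(\infty))\to\mathcal E(\infty)$. ∎

## Appendix C. Proofs of Theorems 2 and 3

Assumption 2 holds throughout. We allow $\theta=\infty$, for which $\rho_\theta=0$, $D=1$ and $\mathcal I=0$.

**Lemma 3.** *Let $\alpha\to0$ and $t/T_\alpha\to1/\theta$, where $\theta\in(0,\infty]$. Then $x(t,m)\to m\mathbf 1_{m>\theta}$ for $m\ne\theta$. The function $u\mapsto\rho(t,t-u)\mathbf 1_{u\le t}$ converges to $\rho_\theta$ in $L^1(0,\infty)$.*

*Proof.* Let $T_w=\int_w^1v^{1-L}dv$, so that $\frac d{dt}T_w=x-m$. If $m<\theta$, then $T_w\ge T_\alpha-mt\to\infty$. Hence $x(\cdot,m)\to0$ uniformly on $[0,t]$.

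If $m>\theta$, choose $m_1\in(\theta,m)$. Since $T_w\ge0$, the increasing function $x$ reaches $m-m_1$ by time $T_\alpha/m_1$. From then on, $r$ decays at rate at least $L(m-m_1)^{2-2/L}$. Since $t-T_\alpha/m_1\to\infty$, we get $x\to m$. This argument is uniform for $m$ bounded away from $\theta$.

Next we control $\eta$ near the diagonal. Put $z=-\partial_mT_w$. Then $\partial_mx=Lw^{2L-2}z$ and $\dot z=1-Lw^{2L-2}z$, with $z(0)=0$. Using $T_w\le w^{1-L}$, we obtain
$$0\le\partial_mx\le Lt\,w^{2L-2}\le Lt/T_w^2 .$$
Thus $\eta\to0$ uniformly on $[0,m_0]^2$, where $m_0=\min(\theta,1)/2$.

For $\delta<m_0/2$, the rest of the strip $|m-m'|<\delta$ lies in $[m_0/2,1]^2$, where the density is bounded. Its contribution to $\iint\eta$ is at most
$$C\int_0^\delta\frac1v\int_0^{1-v}\big(x(t,m+v)-x(t,m)\big)\,dm\,dv\le C\delta .$$
Outside the strip, $\eta\le1/\delta$. Consequently $\eta$ converges in $L^1(\mu\otimes\mu)$. Its limit is $1$ when both eigenvalues exceed $\theta$, $m/(m-m')$ when $m'<\theta<m$, and $0$ when both are below $\theta$.

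Fix $u$ and $m\ne m'$. Uniformly on $[t-u,t]$,
$$(k,h)\to\begin{cases}\big(\kappa(m,m'),\ \kappa(m,m')\big),&m,m'>\theta,\\ \big(m^{2-2/L},\ m^{1-2/L}(m-m')\big),&m'<\theta<m.\end{cases}$$
So, where $\max(m,m')>\theta$, the nonnegative integrand of $\rho(t,t-u)$ converges almost everywhere to that of $\rho_\theta(u)$. By (5) and the convergence of $\eta$, its integral over $(m,m',u)$ converges to the integral of the limit. The remaining pairs contribute vanishing mass. Scheffé's lemma completes the proof. ∎

The lemma holds along every sequence. Hence $\tau\mapsto\rho_{1/\tau}$ is continuous in $L^1$, and the convergence is uniform for $t/T_\alpha$ in bounded sets. It follows that $D$ and $\lambda$ are continuous.

Let $\Gamma\ge0$ be the resolvent kernel, defined by
$$\Gamma(t,s)=\rho(t,s)+\int_s^t\rho(t,v)\Gamma(v,s)\,dv .$$
Let $\nu_t$ be the measure on $[0,t]$ with density $\Gamma(t,\cdot)$ and a unit atom at $t$. Then
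$$e(t,m)=-\int r(s,m)\,\nu_t(ds). \tag{18}$$

**Lemma 4.** *Let $0\le\tau_0<\tau_1<\infty$ and $t_\alpha/T_\alpha\to\tau_1$. Then*
$$\limsup_{\alpha\to0}\frac{\log\nu_{t_\alpha}([\tau_0T_\alpha,t_\alpha])}{T_\alpha}\le\mathcal I(1/\tau_1)-\mathcal I(1/\tau_0).$$
*The quotient converges to the right side if every $\theta\in[1/\tau_1,1/\tau_0)$ either satisfies $D(\theta)\le0$ or lies in the interior of $\operatorname{supp}\mu$.*

*Proof.* Put $t_0=\tau_0T_\alpha$. The function $A(t)=\nu_t([t_0,t])$ solves
$$A(t)=1+\int_{t_0}^t\rho(t,s)A(s)\,ds .$$
The claimed exponent equals $\int_{\tau_0}^{\tau_1}\lambda(1/\tau)\,d\tau$. Fix $\delta>0$.

For the upper bound, let $B(t)=\exp\int_{t_0}^t(\lambda(T_\alpha/s)+\delta)\,ds$. The Laplace transform of $\rho_\theta$ at $\lambda(\theta)+\delta$ is less than one. The ratio $B(t-u)/B(t)$ is at most one, and it converges to $e^{-(\lambda(\theta)+\delta)u}$ when $t/T_\alpha\to1/\theta$. Lemma 3 and compactness give, for small $\alpha$,
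$$\int_{t_0}^t\rho(t,s)B(s)\,ds\le(1-c)B(t),\qquad t_0\le t\le t_\alpha .$$
Since $B\ge1$ and $\rho\ge0$, comparison gives $A\le B/c$. Let $\delta\to0$.

For the lower bound, fix $\tau'\in(\tau_0,\tau_1)$. For every $\theta\in[1/\tau_1,1/\tau']$,
$$\int_0^\infty\rho_\theta(u)\,e^{-(\lambda(\theta)-\delta)u}\,du>1 .$$
If $D(\theta)\le0$, this holds because the transform equals one at $\lambda(\theta)$. Otherwise $\lambda(\theta)=0$ and $\theta$ is interior to the support. The integral is then infinite, because the pairs $m'<\theta<m$ with $m-m'<\delta$ have positive measure.

By continuity and compactness, there is $H<\infty$ such that the integral over $[0,H]$ exceeds $1+c$ on a neighborhood of this range of $\theta$. Put $t'=\tau'T_\alpha$ and $B(t)=\exp\int_{t'}^t(\lambda(T_\alpha/s)-\delta)\,ds$. For small $\alpha$, Lemma 3 gives
$$\int_{t-H}^t\rho(t,s)B(s)\,ds\ge B(t),\qquad t'+H\le t\le t_\alpha .$$
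On $[t',t'+H]$ we have $A\ge1>c'B$, with $c'>0$ independent of $\alpha$. At a first later time with $A=c'B$, the equation would give $A\ge1+c'B$, a contradiction. So $A(t_\alpha)\ge c'B(t_\alpha)$. Let $\delta\to0$ and $\tau'\to\tau_0$. ∎

**Proof of Theorem 2.** The limit of the training error follows from Lemma 3.

(a) By continuity, $D\ge2c>0$ on $[\theta',\infty]$ for some $\theta'<\theta$. For small $\alpha$ and $t\le T_\alpha/\theta'$, we have $\int_0^t\rho(t,s)\,ds\le1-c$. Hence $|e|\le1/c$ there.

Fix $m\ne\theta$ and put $e_*=-m\mathbf 1_{m<\theta}/D(\theta)$. Let $\ell<\infty$ be the supremum of $\limsup|e(t,m)-e_*|$ over all sequences with $\alpha\to0$ and $t/T_\alpha\to1/\theta$. Along any such sequence, (4) and Lemma 3 give
$$e(t,m)-e_*=\int_0^t\rho_\theta(u)\big(e(t-u,m)-e_*\big)\,du+o(1).$$
For fixed $u$, the times $t-u$ form a sequence of the same kind. The reverse Fatou lemma gives $\ell\le(1-D(\theta))\ell$, so $\ell=0$. Dominated convergence proves (8).

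(b) Put $A=\nu_{t_\alpha}([0,t_\alpha])$. Use the upper bound of Lemma 4 with $\tau_0=0$ and the lower bound with $\tau_0=1/b$. Since $\mathcal I(b)=0$, we obtain $T_\alpha^{-1}\log A\to\mathcal I(\theta)$.

By (18), $|e(t_\alpha,m)|\le A$. For $m<\theta$, we have $r(s,m)\to m$ uniformly in $s\le t_\alpha$, so $e(t_\alpha,m)/A\to-m$. Fatou's lemma gives
$$0<\frac12\iint_{m,m'<\theta}(m-m')^2\le\liminf\frac{\mathcal E(t_\alpha)}{A^2}\le\limsup\frac{\mathcal E(t_\alpha)}{A^2}\le1 .$$
This proves the limit. The criterion for its positivity follows from the continuity of $\lambda$. ∎

**Proof of Theorem 3.** The limit $\mathcal E(\infty)$ exists by Theorem 1(b), applied to any $\mu_n\to\mu$ supported in $[a,1]$. All constants below are independent of $\alpha$.

Put $t_1=2T_\alpha/a$. The first part of the proof of Lemma 3 shows that, for small $\alpha$, all $t\ge t_1$ and all $m,m'\in[a,1]$,
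$$c\le k\le C,\qquad |r|+|h-k|+|\dot k|\le Ce^{-c(t-t_1)} .$$

We first show that training after $t_1$ changes the resolvent only by bounded factors. For fixed $s$, we have $\Gamma(t,s)=\iint y(t)$, where $y\ge0$ solves
$$\dot y=k\,\Gamma(t,s)-hy,\qquad y(s)=k(s).$$
For $t\ge\max(s,t_1)$, the quantity $Z=\iint y/k$ is comparable to $\Gamma(t,s)$ and satisfies
$$|\dot Z|=\Big|\iint y\Big(1-\frac hk-\frac{\dot k}{k^2}\Big)\Big|\le Ce^{-c(t-t_1)}Z .$$
Therefore
$$C^{-1}\Gamma(t_1,s)\le\Gamma(t,s)\le C\,\Gamma(t_1,s)\quad(s\le t_1\le t),\qquad \Gamma(t,s)\le C\quad(t_1\le s\le t). \tag{19}$$
By (18), uniformly in $t\ge t_1$ and $m\in[a,1]$,
$$e(t,m)=-\int_0^{t_1}\Gamma(t,s)\,r(s,m)\,ds+O(1). \tag{20}$$

Next we locate an unstable phase. We have $D=0$ on $(0,a]$. Since $m'\ge a$ and $m-m'\le1$ in (7),
$$D\le F^2-2aF(1-F).$$
The function $F$ is continuous, vanishes at $a$ and is positive above $a$. Hence $D<0$ on some interval $(a,\theta_2]$. Choose $\theta_1\in(a,\theta_2)$, so that $\mathcal I(a)>\mathcal I(\theta_1)>\mathcal I(\theta_2)$.

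Put
$$A=\int_0^{t_1}\Gamma(t,s)\,ds,\qquad A'=\int_{T_\alpha/\theta_1}^{t_1}\Gamma(t,s)\,ds .$$
Lemma 4 and (19) give, uniformly in $t\ge t_1$,
$$\mathcal I(a)-\mathcal I(\theta_2)-o(1)\le\frac{\log A}{T_\alpha}\le\mathcal I(a)+o(1),\qquad \frac{\log A'}{T_\alpha}\le\mathcal I(a)-\mathcal I(\theta_1)+o(1).$$
Thus $A\to\infty$ and $A'/A\to0$.

For $m<\theta_1$, we have $r(s,m)\to m$ uniformly in $s\le T_\alpha/\theta_1$. By (20), $e(t,m)/A\to-m$ for $m\in[a,\theta_1)$, uniformly in $t\ge t_1$. Also $|e|\le A+O(1)$ on the support of $\mu$. As in the proof of Theorem 2(b), it follows that
$$cA^2\le\mathcal E(t)\le CA^2$$
for small $\alpha$ and all $t\ge t_1$. Letting $t\to\infty$ proves the first assertion.

If $\operatorname{supp}\mu=[a,b]$, the lower bound of Lemma 4 applies with $\tau_0=1/b$ and $\tau_1=2/a$. It gives $T_\alpha^{-1}\log A\to\mathcal I(a)$, which proves the second assertion. ∎
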